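\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.25in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Pfa}{\mathcal P}
\newcommand{\Eq}{\operatorname{Eq}^{\mathrm{Fin}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Out}{\mathrm O}
\newcommand{\Pun}{\mathrm P}
\newcommand{\Safe}{\mathrm S}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{Generically, There Is a Free Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In some bounded games, no finitely additive equilibrium ignores the set of strictly dominated actions. I show that these games are nowhere dense. Fix finitely many players and arbitrary action sets. For a sup-norm open and dense set of bounded payoffs, every iterated elimination of actions weakly dominated by countably supported lotteries leaves a set that has probability one in some finitely approximable equilibrium. The same holds among two-player zero-sum games. For payoffs in \([-1,1]\), a change of size \(\eps\) secures this against further changes of order \(\eps^2\), and the exponent is optimal in the worst case.
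\end{abstract}

\section{The Rule or the Exception?}

Every bounded game has an equilibrium in finitely additive probabilities, but sometimes only by playing dominated actions. \citet{Whitmeyer2026} shows that each strictly dominated action can always be ignored on its own (point-nullity), and he exhibits a zero-sum game in which no equilibrium, however loosely defined, ignores all of them together (set-nullity).

His game contains a ladder of actions, each slightly better than the one before, and a small subsidy to one high rung repairs it. That repair works because it creates an ordinary Nash equilibrium. Many games, such as the contest to name the larger integer, are far from every game with an equilibrium of finite support. Equilibrium near them needs infinitely many actions, and an infinite set has room for new ladders, however shallow. Is there a game in which set-nullity fails and continues to fail when the payoffs are perturbed?

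There is not. With finitely many players and any action sets whatsoever, set-nullity can be had on a set of bounded games that is open and dense in the supremum norm. Much more can be had on that set. Eliminate actions that are weakly dominated by countably supported lotteries, in any order and for any number of rounds, finite or transfinite. Some limit of Nash equilibria of finite restrictions then assigns probability one to what remains. This is also true within the class of two-player zero-sum games, where the impossibility was found.

The proof comes with a rate. Every game with payoffs in \([-1,1]\) lies within \(\eps\) of the center of a ball of radius \(\eps^2/300\) on which the conclusion holds (Theorem~\ref{thm:main}). The constant depends neither on the number of players nor on the action sets. For every small \(\eps\) there is a game for which radius \(300\eps^2\) is unattainable, already for two rounds of strict dominance (Theorem~\ref{thm:sharp}). Two further results mark the edges. For one round, in zero-sum games and under Whitmeyer's coherence requirement, the rate is linear. And if finitely additive lotteries are allowed to do the dominating, even point-nullity fails on an open set of two-player games.

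\section{Setting \& Tools}

\begin{assumption}
The set of players \(I\) is finite and nonempty. The action sets \(A_i\) are nonempty and otherwise arbitrary. All payoff functions are bounded.
\end{assumption}

I hold \(I\) and \(A=\times_iA_i\) fixed and identify a game with its payoffs \(u=(u_i)_{i\in I}\). Games form a Banach space under \(\lVert u\rVert\coloneqq\max_i\sup_A|u_i|\). \textit{Zero-sum} always means that there are two players and \(u_1+u_2=0\). A player's own action is written first, as in \(u_i(a,y)\) with \(a\in A_i\) and \(y\in A_{-i}\). A \textit{box} is a product \(B=\times_iB_i\) of specified sets \(B_i\subseteq A_i\), and \(u|_B\) is the game restricted to \(B\). I use the axiom of choice freely.

A \textit{lottery} is a countably supported, countably additive probability, and \(\Delta_f(X)\) is the set of finitely supported lotteries on \(X\). Let \(\Pfa(X)\) be the weak-* compact set of finitely additive probabilities on all subsets of \(X\), viewed also as functionals on \(\ell^\infty(X)\). For \(Y\subseteq X\), I identify \(\Pfa(Y)\) with the closed set \(\{\mu\in\Pfa(X)\colon\mu(Y)=1\}\). A probability is \textit{diffuse} if it vanishes on finite sets.

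A \textit{belief} of player \(i\) is a \(\mu\in\Pfa(A_{-i})\), and \(u_i(a,\mu)\coloneqq\mu(u_i(a,\cdot))\). Payoffs extend linearly to lotteries \(q\) on \(A_i\). The series defining \(u_i(q,\cdot)\) converges uniformly, so \(u_i(q,\mu)=\sum_aq(a)u_i(a,\mu)\). An action \(a\) is an \textit{\(\eta\)-best reply} to \(\mu\) if \(u_i(a,\mu)\geq u_i(b,\mu)-\eta\) for all \(b\in A_i\).

The following standard fact is the minimax theorem of \citet{Sion1958}, applied to the convex set \(\Delta_f(X)\) and the compact convex set \(\Pfa(Y)\).

\begin{lemma}\label{lem:minimax}
If \(X\) and \(Y\) are nonempty and \(f\colon X\times Y\to\mathbb R\) is bounded, then
\[
\sup_{q\in\Delta_f(X)}\ \inf_{y\in Y}f(q,y)=\min_{\mu\in\Pfa(Y)}\ \sup_{x\in X}f(x,\mu).
\]
\end{lemma}

The equilibrium concept is that of \citet{KPS2026}, in the form used by \citet{Whitmeyer2026}.

\begin{definition}
A net \((F^\alpha)\) of nonempty finite boxes is \textit{exhaustive} if every finite box is eventually contained in \(F^\alpha\). A probability \(\Lambda\in\Pfa(A)\) is a \textit{finitely approximable equilibrium} of \(w\), written \(\Lambda\in\Eq(w)\), if it is the weak-* limit, along some exhaustive net, of the distributions induced by mixed Nash equilibria of \(w|_{F^\alpha}\).
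\end{definition}

Any Nash equilibrium of \(w\) in finitely supported lotteries induces a member of \(\Eq(w)\).

\begin{definition}
In a zero-sum game \(w\), a pair \((\Lambda_1,\Lambda_2)\in\Pfa(A_1)\times\Pfa(A_2)\) is \textit{coherent} if
\[
w_1(a_1,\Lambda_2)+w_2(a_2,\Lambda_1)\leq0\qquad\text{for all }a_1\in A_1,\ a_2\in A_2.\tag{Z}\label{eq:Z}
\]
\end{definition}

The marginals of a finitely approximable equilibrium are coherent \citep[Theorem~4.7]{Whitmeyer2026}.\footnote{Whitmeyer also admits nonlinear evaluations in \eqref{eq:Z}, which strengthens his impossibility theorem. I consider only probabilities.}

\begin{definition}
An action \(a\in B_i\) is \textit{weakly dominated on} a nonempty box \(B\) if some lottery \(q\) on \(B_i\) has \(w_i(q,y)\geq w_i(a,y)\) for all \(y\in B_{-i}\), with at least one strict inequality. An \textit{elimination sequence} for \(w\) is a decreasing family of boxes \((B^\alpha)_{\alpha\leq\gamma}\), where \(\gamma\) is any ordinal, such that
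\begin{enumerate}[noitemsep]
\item \(B^0=A\), and \(B_i^\lambda=\bigcap_{\alpha<\lambda}B_i^\alpha\) at limit ordinals \(\lambda\); and
\item whenever \(\alpha<\gamma\) and \(B^\alpha\neq\emptyset\), each action in \(B_i^\alpha\setminus B_i^{\alpha+1}\) is weakly dominated on \(B^\alpha\).
\end{enumerate}
The last term \(B^\gamma\) is a \textit{reduction} of \(w\).
\end{definition}

Write \(A^k(w)\) for the box left by \(k\) rounds in which all actions strictly dominated by finitely supported lotteries in the current restricted game are removed. If a box is empty, all later action sets are taken to be empty. These boxes and their intersection \(A^\infty(w)\) are reductions.

\begin{definition}
A game \(w\) is \textit{free} if, for every reduction \(B\) of \(w\), some \(\Lambda\in\Eq(w)\) has \(\Lambda(B)=1\).
\end{definition}

The marginals of \(\Lambda\) have set-nullity exactly when \(\Lambda(A^1(w))=1\). Thus a free game has an equilibrium with set-nullity, and none of its reductions is empty.

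\section{The Price of Freedom}

I begin with two properties of a box that survive small changes in payoffs. The first protects the actions inside the box from elimination. The second says that the actions outside it are not needed.

\begin{definition}
Let \(R\) be a nonempty box and \(\theta\in\mathbb R\).
\begin{enumerate}
\item \(R\) is \textit{\(\theta\)-exposed} in \(w\) if, for every \(i\) and \(a\in R_i\), some \(\nu\in\Pfa(R_{-i})\) satisfies \(w_i(a,\nu)\geq w_i(b,\nu)+\theta\) for all \(b\in A_i\setminus\{a\}\).
\item \(R\) is \textit{\(\theta\)-covering} in \(w\) if there is a player \(i_0\) such that, for every \(i\) and \(g\in A_i\setminus R_i\), the system
\[
w_i(q,y)\geq w_i(g,y)+\theta\qquad\text{for all }y\in H\tag{C}\label{eq:C}
\]
has a solution \(q\in\Delta_f(R_i)\) for \(H=R_{-i}\) if \(i\neq i_0\), and for each finite \(H\subseteq R_{-i}\) if \(i=i_0\).
\end{enumerate}
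\end{definition}

Changing the game by at most \(\delta\) lowers either margin by at most \(2\delta\). The weaker demand on \(i_0\) will accommodate a player who has more actions than all the others together.

\begin{lemma}\label{lem:certificate}
Let \(\theta>0\). If some box is \(\theta\)-covering in \(w\) and is either finite or \(\theta\)-exposed in \(w\), then \(w\) is free.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:certificate}]
Call the box \(R\), and let \((B^\alpha)_{\alpha\leq\gamma}\) be an elimination sequence.

\textit{Suppose that \(R\) is exposed.} Assume \(R\subseteq B^\alpha\), and let \(\nu\) expose \(a\in R_i\). A lottery \(q\) weakly dominating \(a\) on \(B^\alpha\) would have \(q(a)<1\) and \(w_i(q,\nu)\geq w_i(a,\nu)\). But \(w_i(q,\nu)\leq w_i(a,\nu)-(1-q(a))\theta\). Hence \(R\subseteq B^{\alpha+1}\), and by induction \(R\subseteq B^\gamma\). It remains to find \(\Lambda\in\Eq(w)\) with \(\Lambda(R)=1\).

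Let \(G\) be a nonempty finite box. For \(i\neq i_0\), choose a nonempty finite \(S_i\subseteq R_i\) that contains \(G_i\cap R_i\) and, for each \(g\in G_i\setminus R_i\), the support of a solution of \eqref{eq:C} with \(H=R_{-i}\). Then choose \(S_{i_0}\) in the same way, with \(H=S_{-i_0}\). Take a mixed Nash equilibrium of \(w|_S\). By \eqref{eq:C}, no action in \(G_i\setminus S_i\) is a profitable deviation, so this is also an equilibrium on \(F^G\coloneqq\times_i(S_i\cup G_i)\). Order the boxes \(G\) by inclusion. The net \((F^G)\) is exhaustive, as is each of its subnets, and the equilibrium distributions converge along some subnet. Each gives \(R\) probability one, and so does the limit.

\textit{Suppose that \(R\) is finite.} By \eqref{eq:C}, every belief on \(R_{-i}\) has a best reply in \(A_i\), and all its best replies lie in \(R_i\). Put \(R_i^\alpha\coloneqq R_i\cap B_i^\alpha\). I claim that \(R^\alpha\) is nonempty and that every belief on \(R_{-i}^\alpha\) has a best reply lying in \(R_i^\alpha\). This holds at \(0\). It passes to a limit ordinal \(\lambda\) because \(R^\lambda=R^\alpha\) for some \(\alpha<\lambda\).

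Assume the claim at \(\alpha\), take \(\mu\in\Pfa(R_{-i}^\alpha)\), and let \(M\) be the set of best replies to \(\mu\) that lie in \(B_i^\alpha\). This is a nonempty subset of \(R_i^\alpha\). Suppose that each \(a\in M\) is weakly dominated on \(B^\alpha\) by a lottery \(q_a\), strictly at \(y_a\in B_{-i}^\alpha\). Since \(q_a\) does as well as \(a\) against \(\mu\), it is supported on \(M\). If \(a\) maximizes \(\sum_{b\in M}w_i(\cdot,y_b)\) over \(M\), then \(q_a\) gives this sum a strictly larger value, which is impossible. So some member of \(M\) lies in \(R_i^{\alpha+1}\), and the claim holds at \(\alpha+1\).

By the claim at \(\gamma\), any mixed Nash equilibrium of \(w|_{R^\gamma}\) is a Nash equilibrium of \(w\). Its support is finite and lies in \(B^\gamma\).
\end{proof}

Every game has a box that nearly qualifies.

\begin{lemma}\label{lem:box}
For every game \(u\) and \(\eta>0\), there is a \((-2\eta)\)-covering box \(R\) that either is finite or has the following properties for every \(i\):
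\begin{enumerate}[label=(\alph*),noitemsep]
\item \(R_{-i}\) is infinite and \(|R_i|\leq|R_{-i}|\);
\item each action in \(R_i\) is an \(\eta\)-best reply to some belief in \(\Pfa(R_{-i})\).
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:box}]
For a box \(B\), let \(\Phi_i(B)\) be the set of all \(\eta\)-best replies to beliefs in \(\Pfa(B_{-i})\). Set \(T^0\coloneqq A\) and \(T^{\alpha+1}\coloneqq\times_i\Phi_i(T^\alpha)\), and take intersections at limit ordinals. As \(\Phi\) is monotone, these boxes decrease. They are also nonempty. This is clear at successors, since payoffs are bounded. At a limit \(\lambda\), the nested nonempty compact sets \(\Pfa(T_{-i}^\alpha)\), \(\alpha<\lambda\), have a common member. An \(\eta\)-best reply to it belongs to every \(T_i^{\alpha+1}\) with \(\alpha<\lambda\), hence to \(T_i^\lambda\). The sequence therefore stabilizes at a nonempty box \(T\) with \(T_i=\Phi_i(T)\).

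For \(\mu\in\Pfa(T_{-i})\), the supremum of \(u_i(\cdot,\mu)\) is the same over \(T_i\) as over \(A_i\). Given \(g\in A_i\), apply Lemma~\ref{lem:minimax} to \(u_i(a,y)-u_i(g,y)\) on \(T_i\times T_{-i}\). It yields \(q\in\Delta_f(T_i)\) with
\begin{equation}\label{eq:Tcover}
u_i(q,y)\geq u_i(g,y)-\eta\qquad\text{for all }y\in T_{-i}.
\end{equation}

Label the players so that \(T_1\) has the largest cardinality. Put \(i_0\coloneqq1\) and \(R_j\coloneqq T_j\) for \(j\neq1\). Bounded subsets of Euclidean space are totally bounded. So for each finite \(H\subseteq T_{-1}\) and \(n\in\N\), there is a nonempty finite \(N(H,n)\subseteq T_1\) such that any action in \(T_1\) can be replaced by one in \(N(H,n)\) while changing every player's payoff by at most \(1/n\), whenever the others play in \(H\).

If \(T_{-1}\) is finite, take \(R_1\coloneqq N(T_{-1},n)\) with \(1/n\leq\eta\). Otherwise, let \(\kappa\coloneqq|T_{-1}|\). Some \(T_j\) with \(j\neq1\) has cardinality \(\kappa\), so \(|T_1|\geq\kappa\). Take \(R_1\subseteq T_1\) of cardinality \(\kappa\) containing every \(N(H,n)\). In both cases, replacing player \(1\)'s actions in \eqref{eq:Tcover} by their approximations shows that \(R\) is \((-2\eta)\)-covering.

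In the first case \(R\) is finite. In the second, \(|R_i|\leq\kappa=|R_{-i}|\) for all \(i\), which is (a). Property (b) holds for player \(1\) because \(R_{-1}=T_{-1}\). Let \(j\neq1\) and \(a\in R_j\). By the choice of \(R_1\), for each \(q\in\Delta_f(A_j)\) the function \(u_j(q,\cdot)-u_j(a,\cdot)\) has the same infimum on \(R_{-j}\) as on \(T_{-j}\). By Lemma~\ref{lem:minimax}, the minimum of \(\sup_{b\in A_j}u_j(b,\mu)-u_j(a,\mu)\) is then the same over \(\Pfa(R_{-j})\) as over \(\Pfa(T_{-j})\), where it is at most \(\eta\).
\end{proof}

The remaining difficulty is to break infinitely many near-ties with one common margin. The next lemma assigns each action a belief of its own. These beliefs live on disjoint sets, yet the original payoffs cannot tell them apart.

\begin{lemma}\label{lem:twins}
Let \(Y\) be infinite, \(0<|X|\leq|Y|\), and \(f\colon X\times Y\to[-1,1]\). There are a function \(\ell\colon X\to[-1,1]\), pairwise disjoint sets \(E_x\subseteq Y\), and diffuse \(\omega_x\in\Pfa(E_x)\), for \(x\in X\), such that
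\[
f(x',\omega_x)=\ell(x')\qquad\text{for all }x,x'\in X.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:twins}]
Let \(\kappa\coloneqq|Y|\). Take an ultrafilter on \(Y\) that contains the complement of every set of cardinality less than \(\kappa\), and let \(\ell(x)\) be the limit of \(f(x,\cdot)\) along it. For finite \(H\subseteq X\) and \(n\in\N\), the set
\[
Y(H,n)\coloneqq\{y\in Y\colon|f(x',y)-\ell(x')|<1/n\text{ for all }x'\in H\}
\]
belongs to the ultrafilter, so it has cardinality \(\kappa\). There are at most \(\kappa\) triples \((x,H,n)\). Well-order them so that each has fewer than \(\kappa\) predecessors, and recursively choose distinct points \(y(x,H,n)\in Y(H,n)\).

Let \(E_x\) consist of the points chosen for \(x\). Direct the pairs \((H,n)\) by increasing both coordinates, and let \(\omega_x\) be a weak-* cluster point of the point masses at \(y(x,H,n)\). Then \(\omega_x(E_x)=1\) and \(f(x',\omega_x)=\ell(x')\). The net eventually avoids any given point, so \(\omega_x\) is diffuse.
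\end{proof}

The perturbation now has two steps. First I pay each action a bonus \(\eta\) on its own set. Then I give it a flat subsidy, just large enough to make it a best reply to some belief that has been mixed with weight \(\eta\) on the common payoffs \(\ell\). Substituting the action's own belief for \(\ell\) helps that action, by \(\eta\cdot\eta\), and helps no other.

\begin{theorem}\label{thm:main}
Let \(\lVert u\rVert\leq1\) and \(0<\eps\leq1\). There is a game \(v\) with \(\lVert v-u\rVert\leq\eps\) such that every game \(w\) with \(\lVert w-v\rVert\leq\eps^2/300\) is free. If \(u\) is zero-sum, \(v\) can be taken zero-sum.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let \(\eta\coloneqq\eps/12\), and take \(R\) from Lemma~\ref{lem:box}. If \(u\) is zero-sum, \(j\) denotes the opponent of \(i\). Otherwise, every term with index \(j\) is to be read as zero. Suppose first that \(R\) is infinite, so that (a) and (b) hold.

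\textit{Bonuses.} Apply Lemma~\ref{lem:twins} to \(u_i\) on \(R_i\times R_{-i}\), obtaining \(\ell_i\), \(E_{i,a}\), and \(\omega_{i,a}\). Extend \(\ell_i\) by \(\ell_i\coloneqq1\) on \(A_i\setminus R_i\). Let \(e_i\) be the indicator of the set of profiles with \(a_i\in R_i\) and \(a_{-i}\in E_{i,a_i}\), and put
\begin{equation}\label{eq:bonus}
u_i'\coloneqq u_i+\eta(e_i-e_j).
\end{equation}
Then \(\lVert u'-u\rVert\leq\eta\), and \(u_i'(g,\cdot)\leq u_i(g,\cdot)\) for \(g\notin R_i\). Player \(j\)'s sets are disjoint, so once \(i\)'s action is fixed, \(e_j\) is nonzero for at most one action of \(j\). A diffuse belief therefore gives it expectation zero. Hence, for \(a\in R_i\),
\begin{equation}\label{eq:private}
u_i'(a,\omega_{i,a})=\ell_i(a)+\eta,\qquad u_i'(b,\omega_{i,a})\leq\ell_i(b)\quad\text{for all }b\in A_i\setminus\{a\}.
\end{equation}

\textit{Subsidies.} Define \(f_i(b,y)\coloneqq(1-\eta)u_i'(b,y)+\eta\ell_i(b)\), so that \(|f_i-u_i|\leq3\eta\). For \(a\in R_i\), let
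\[
s_i(a)\coloneqq\min_{\mu\in\Pfa(R_{-i})}\Big(\sup_{b\in A_i}f_i(b,\mu)-f_i(a,\mu)\Big).
\]
The minimum is attained by Lemma~\ref{lem:minimax}, and \(0\leq s_i(a)\leq7\eta\) by (b). Set \(s_i\coloneqq-4\eta\) on \(A_i\setminus R_i\), and define
\begin{equation}\label{eq:v}
v_i(a_i,a_{-i})\coloneqq u_i'(a_i,a_{-i})+s_i(a_i)-s_j(a_j).
\end{equation}
Then \(\lVert v-u\rVert\leq\eta+11\eta=\eps\), and \(v\) is zero-sum if \(u\) is. The last term of \eqref{eq:v} cancels from every comparison between actions of player \(i\).

\textit{\(R\) is \(\eta\)-covering in \(v\).} Compare a lottery on \(R_i\) with an action outside \(R_i\). The bonuses lower the lottery's advantage by at most \(\eta\), and the subsidies raise it by at least \(4\eta\). The margin \(-2\eta\) thus becomes at least \(\eta\).

\textit{\(R\) is \(\eta^2\)-exposed in \(v\).} Fix \(a\in R_i\). Let \(\mu\) attain the minimum defining \(s_i(a)\), and put \(M\coloneqq\sup_bf_i(b,\mu)\). Then \(f_i(a,\mu)+s_i(a)=M\). Moreover, \(f_i(b,\mu)+s_i(b)\leq M\) for every \(b\in A_i\). For \(b\in R_i\) this is because \(\mu\) is a candidate in the minimum defining \(s_i(b)\), and for other \(b\) it is because \(s_i(b)<0\). Let \(\nu\coloneqq(1-\eta)\mu+\eta\omega_{i,a}\in\Pfa(R_{-i})\). By \eqref{eq:private},
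\[
u_i'(a,\nu)+s_i(a)=M+\eta^2,\qquad u_i'(b,\nu)+s_i(b)\leq M\quad\text{for all }b\neq a,
\]
as required.

If instead \(R\) is finite, define \(v\) by \eqref{eq:v} with \(u'\coloneqq u\), with \(s_i\coloneqq0\) on \(R_i\), and with \(s_i\coloneqq-4\eta\) elsewhere. Then \(\lVert v-u\rVert\leq\eps\), and \(R\) is \(2\eta\)-covering in \(v\).

In either case the margins are at least \(\eta^2=\eps^2/144\), which exceeds \(2\eps^2/300\). They remain positive in every \(w\) within \(\eps^2/300\) of \(v\), and Lemma~\ref{lem:certificate} applies.
\end{proof}

\begin{corollary}\label{cor:generic}
The games that are not free are nowhere dense among all games, and the zero-sum games that are not free are nowhere dense among zero-sum games. Moreover, there is a nonempty-valued correspondence \(S(w)\subseteq\Eq(w)\) whose members have marginals with point-nullity in every game and with set-nullity on an open dense subset of each of these spaces.
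\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
Multiplying all payoffs by a positive constant preserves freeness, so the first sentence follows from Theorem~\ref{thm:main}. For free \(w\), let \(S(w)\) consist of the \(\Lambda\in\Eq(w)\) with \(\Lambda(A^\infty(w))=1\). For other \(w\), let \(S(w)\coloneqq\Eq(w)\). The set \(\Eq(w)\) is always nonempty, and the marginals of its members have point-nullity \citep[Theorem~4.7]{Whitmeyer2026}.
\end{proof}

Whitmeyer's three incompatible requirements are existence, coherence, and set-nullity. One can therefore keep the first two everywhere and give up the third only on a nowhere dense set.

\section{The Fine Print}

I first show that the square in Theorem~\ref{thm:main} is necessary. Fix \(0<\eps\leq1/300\), and put \(\rho\coloneqq20\eps\). Each of two players may stay out (\(\Out\)), punish (\(\Pun\)), or name a number in \(\N\). The payoff \(u^\eps(a,b)\) from playing \(a\) against \(b\) is
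\[
\begin{array}{c|ccc}
a\backslash b&\Out&\Pun&m\\\hline
\Out&0&\rho&-\rho\\
\Pun&-\rho&0&1\\
n&\rho&-1&\tfrac12\operatorname{sgn}(n-m)
\end{array}
\]
The resulting game, also denoted \(u^\eps\), is symmetric and zero-sum. It is a lopsided rock-paper-scissors in which one action has been replaced by the larger-integer game of \citet{Wald1945}.

\begin{lemma}\label{lem:nofinite}
No game within \(2\eps\) of \(u^\eps\) has a Nash equilibrium in finitely supported lotteries.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:nofinite}]
Let \((p,q)\) be such an equilibrium. Every action it uses is a \(4\eps\)-best reply in \(u^\eps\). Suppose that \(q(\N)\leq8\eps\). Then
\[
u^\eps(\Out,q)-u^\eps(\Pun,q)=\rho-(1+2\rho)q(\N)\geq8\eps,
\]
so \(p(\Pun)=0\). For large \(n\), it follows that \(u^\eps(n,p)-u^\eps(\Out,p)\geq\rho\), so \(q(\Out)=0\) and \(q(\Pun)\geq9/10\). Now \(u^\eps(\Out,q)\geq0\), while every number earns less than \(-1/2\) against \(q\). Thus \(p(\N)=0\). The first step, with the roles reversed, gives \(q(\Pun)=0\), a contradiction.

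Hence \(q(\N)>8\eps\), and likewise \(p(\N)>8\eps\). Let \(n\) be the least number in either support, say that of \(p\). Against \(q\), a sufficiently large number earns at least \(q(\N)/2>4\eps\) more than \(n\), again a contradiction.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let \(0<\eps\leq1/300\). For every \(v\) with \(\lVert v-u^\eps\rVert\leq\eps\), there is \(w\) with \(\lVert w-v\rVert\leq300\eps^2\) such that no \(\Lambda\in\Eq(w)\) has \(\Lambda(A^2(w))=1\). If \(v\) is zero-sum, then \(w\) can be taken zero-sum, with no coherent pair satisfying \(\Lambda_i(A_i^2(w))=1\) for both players.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Throughout, \(j\) is the opponent of \(i\). Round each payoff of \(v\) toward zero to a multiple of \(\eps^2\). The resulting game \(\bar v\) takes finitely many values, is zero-sum if \(v\) is, and satisfies \(\lVert\bar v-u^\eps\rVert\leq5\eps/4\). Let \(L_i\) be the largest value that \(\bar v_i(n,\Out)\) takes for infinitely many \(n\). The set
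\[
K_i\coloneqq\{\Out,\Pun\}\cup\{n\in\N\colon\bar v_i(n,\Out)>L_i\}
\]
is finite. Choose numbers \(x_{1,1}<x_{2,1}<x_{1,2}<x_{2,2}<\cdots\) with \(\bar v_i(x_{i,k},\Out)=L_i\). Color each pair \(k<l\) by the list of values
\[
\bar v_i(x_{i,k},x_{j,l}),\qquad\bar v_i(x_{i,l},x_{j,k}),\qquad\bar v_i(x_{i,k},b)\qquad(i\in\{1,2\},\ b\in K_j).
\]
There are finitely many colors, so Ramsey's theorem gives an infinite set of indices whose pairs all have the same color. Split it into disjoint infinite sets \(J_1\) and \(J_2\), and put \(N_i\coloneqq\{x_{i,k}\colon k\in J_i\}\).

For \(b\in K_j\), the function \(\bar v_i(\cdot,b)\) is constant on \(N_i\). For \(b\in N_j\), it takes one value, near \(-1/2\), on the members of \(N_i\) below \(b\), and one value, near \(1/2\), on those above \(b\). Therefore
\begin{equation}\label{eq:monotone}
\bar v_i(\cdot,b)\text{ is nondecreasing on }N_i\text{ for every }b\in K_j\cup N_j.
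\end{equation}
Let \(w_i(a,b)\coloneqq\bar v_i(a,b)+s_i(a)-s_j(b)\), where
\[
s_i(a)\coloneqq
\begin{cases}
0&\text{if }a\in K_i,\\
\eps^2a/(a+1)&\text{if }a\in N_i,\\
-220\eps^2&\text{otherwise.}
\end{cases}
\]
Then \(\lVert w-v\rVert\leq222\eps^2\leq\eps\), and \(w\) is zero-sum if \(v\) is.

\textit{First round.} Take a number \(n\notin K_i\cup N_i\) and a larger number \(n'\in N_i\). Let \(q\) put weight \(5\eps\) on \(\Pun\) and the rest on \(n'\). Against any \(b\neq\Out\), the lottery \(q\) earns at least \(5\eps/2\) more than \(n\) in \(u^\eps\), and so at least as much as \(n\) in \(\bar v\). Since \(\bar v_i(n',\Out)=L_i\geq\bar v_i(n,\Out)\),
\[
\bar v_i(q,\Out)-\bar v_i(n,\Out)\geq-5\eps\,(2\rho+5\eps/2)>-220\eps^2.
\]
So \(q\) strictly dominates \(n\) in \(w\), and \(A_i^1(w)\subseteq K_i\cup N_i\).

\textit{Second round.} I claim that \(A_i^2(w)\) is finite. This is immediate if \(A^1(w)\) is empty or \(N_i\cap A_i^1(w)\) is finite. Otherwise, each member of \(N_i\cap A_i^1(w)\) is strictly dominated on \(A^1(w)\) by a larger member, by \eqref{eq:monotone} and the strict increase of \(s_i\) on \(N_i\). Then \(A_i^2(w)\subseteq K_i\).

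Suppose that \(\Lambda\in\Eq(w)\) has \(\Lambda(A^2(w))=1\). Its marginals are finitely supported lotteries. The approximating mixed strategies converge to them pointwise, hence in total variation. The Nash inequalities thus pass to the limit, contradicting Lemma~\ref{lem:nofinite}. In the zero-sum case, a coherent pair concentrated on the sets \(A_i^2(w)\) also consists of finitely supported lotteries. Averaging \eqref{eq:Z} over either lottery shows that the pair is a Nash equilibrium, which gives the same contradiction.
\end{proof}

For coherent pairs, the second round is essential to this bound. In Whitmeyer's original one-round problem, a fixed fraction of the perturbation is enough.

\begin{proposition}\label{prop:linear}
For every zero-sum \(u\) and \(\eps>0\), there is a zero-sum \(v\) with \(\lVert v-u\rVert\leq\eps\) such that every zero-sum \(w\) with \(\lVert w-v\rVert\leq\eps/20\) has a coherent pair with \(\Lambda_i(A_i^1(w))=1\) for both players.
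\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Rescale so that \(\lVert u\rVert\leq1\), and put \(\eta\coloneqq\eps/4\). Suppose that one action set, say \(A_2\), is finite. Choose a finite \(R_1\subseteq A_1\) whose payoff vectors approximate every \(u_1(g,\cdot)\) within \(\eta\). Let player \(2\) pay player \(1\) an extra \(3\eta\) whenever \(a_1\in R_1\). The box \(R_1\times A_2\) becomes \(2\eta\)-covering, and Lemma~\ref{lem:certificate} gives the result.

Now let both sets be infinite. As in Lemma~\ref{lem:box}, choose \(R_i\subseteq A_i\) with \(|R_i|\leq|A_j|\) such that, on each finite subset of \(A_j\), every \(u_i(g,\cdot)\) is within \(\eta/2\) of some \(u_i(a,\cdot)\) with \(a\in R_i\). Apply Lemma~\ref{lem:twins} to \(u_i\) on \(R_i\times A_j\), and define \(u'\) by \eqref{eq:bonus}, so that \eqref{eq:private} holds as before. Put
\[
v_i(a,b)\coloneqq u_i'(a,b)+3\eta\big(\mathbf 1_{R_i}(a)-\mathbf 1_{R_j}(b)\big).
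\]
Then \(\lVert v-u\rVert\leq\eps\). Let \(w\) be zero-sum and within \(\eta/5\) of \(v\).

Fix \(i\) and \(q\in\Delta_f(A_j)\), and let \(V\coloneqq\sup_{a\in R_i}w_i(a,q)\). For \(g\notin R_i\),
\begin{equation}\label{eq:gap}
V-w_i(g,q)\geq3\eta-\eta-\eta/2-2\eta/5>\eta.
\end{equation}
For \(t\in(0,1)\), choose \(a_t\in R_i\) within \(t\eta/2\) of maximizing \((1-t)w_i(\cdot,q)+t\ell_i\) over \(R_i\). Let \(\nu_t\coloneqq(1-t)q+t\omega_{i,a_t}\). By \eqref{eq:private}, for every other \(b\in R_i\),
\[
w_i(a_t,\nu_t)-w_i(b,\nu_t)\geq-t\eta/2+t(\eta-2\eta/5)>0.
\]
Also \(w_i(a_t,q)\to V\) as \(t\to0\). By \eqref{eq:gap}, for small \(t\) the action \(a_t\) is the unique best reply to \(\nu_t\) in \(A_i\), so it lies in \(A_i^1(w)\). Hence \(w_i(\cdot,q)\) has the same supremum over \(A_i^1(w)\) as over \(A_i\).

Since \(w\) is zero-sum, Lemma~\ref{lem:minimax} now gives \(\Lambda_i\in\Pfa(A_i^1(w))\) with
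\[
\sup_{b\in A_j}w_j(b,\Lambda_i)=\sup_{q\in\Delta_f(A_j)}\ \inf_{a\in A_i^1(w)}w_j(q,a)=\sup_{q\in\Delta_f(A_j)}\ \inf_{a\in A_i}w_j(q,a).
\]
The right side is player \(j\)'s security level with finitely supported lotteries. The two security levels sum to at most zero, which is \eqref{eq:Z}.
\end{proof}

Finally, it matters which lotteries are allowed to dominate. Give each of two players the actions \(\{\Safe\}\cup\N\), and define the symmetric game \(u^\circ\) by
\[
u^\circ(\Safe,b)\coloneqq3/4\ \text{ for all }b,\qquad u^\circ(n,\Safe)\coloneqq1,\qquad u^\circ(n,m)\coloneqq\mathbf 1_{\{n>m\}}.
\]

\begin{proposition}\label{prop:fa}
Let \(\lVert w-u^\circ\rVert<1/8\). For each player, every diffuse probability on \(\N\) earns strictly more than \(\Safe\) against every action of the opponent. Yet in every \(\Lambda\in\Eq(w)\), some player chooses \(\Safe\) with positive probability.
\end{proposition}

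\begin{proof}[Proof of Proposition~\ref{prop:fa}]
Let \(\delta\coloneqq\lVert w-u^\circ\rVert\). Against any action, a diffuse probability on \(\N\) earns at least \(1-\delta\), and \(\Safe\) earns at most \(3/4+\delta<1-\delta\). Along an exhaustive net \(\Safe\) is eventually available, so every \(\Lambda\in\Eq(w)\) has \(\Lambda(w_1+w_2)\geq3/2-2\delta\). On \(\N\times\N\), however, \(w_1+w_2\leq1+2\delta<3/2-2\delta\). Thus \(\Lambda(\N\times\N)<1\).
\end{proof}

\section{Discussion}

The closest work is \citet{Whitmeyer2026}, from which I take the distinction between point-nullity and set-nullity, condition \eqref{eq:Z}, and the ladder used in the proof of Theorem~\ref{thm:sharp}.\footnote{As he notes, \citet{FVZ2021} had already found, for their own solution concept, an equilibrium concentrated on a set of individually null dominated actions.} His positive result covers all bounded games, one round of strict dominance, and one action at a time. \citet{KPS2026} introduce finitely approximable equilibria and refine them by imposing iterated weak dominance along the finite approximations. Their Theorem~C describes the resulting limits as placing no mass on the set of iteratively weakly dominated strategies. When dominance is computed in the whole game, as it is here, Whitmeyer's example shows that no such statement can hold for all payoffs. Corollary~\ref{cor:generic} shows that, with finitely many players, some finitely approximable equilibrium has this property for an open dense set of payoffs.

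Other work on dominance in infinite games also keeps the payoffs fixed. One strand studies when elimination is well behaved.\footnote{\citet{Lipman1994} shows the need for transfinite rounds, \citet{DS2002} study nonemptiness and order independence, and \citet{CLL2007} give an order-independent procedure for general games.} Another settles for limits of undominated strategies.\footnote{See \citet{SS1995} for compact and continuous games, and \citet{FKVZ2025} for a framework that includes finitely additive strategies.} Several of my tools also have antecedents.\footnote{The box \(T\) in Lemma~\ref{lem:box} is an approximate, finitely additive version of the rationalizable set of \citet{Bernheim1984} and \citet{Pearce1984}, and Lemma~\ref{lem:minimax} plays the part of Pearce's duality. Covering and exposed boxes are relatives of the saddles of \citet{Shapley1964} and the tight curb sets of \citet{BW1991}. Approximating a game by a finite one when only one player has infinitely many actions goes back to \citet{Wald1945}; see also \citet{Tijs1981}. The recursion in Lemma~\ref{lem:twins} is the classical disjoint-refinement argument. Exposure with a common margin resembles property \(\alpha\), which \citet{Schachermayer1983} obtains by renorming Banach spaces. \citet{MT2004} use payments to control which actions are undominated.}

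Two limits of the result deserve mention. It concerns some equilibrium of a free game, not every equilibrium. And genericity is measured among all bounded payoffs, the class in which the impossibility was posed. When action sets carry additional structure, my perturbation need not preserve continuity or, for uncountable sets, measurability. I do not know whether the theorem holds within those smaller classes.

Within the class of bounded games, the conflict between equilibrium and dominance is never robust. An arbitrarily small change in payoffs removes it from a whole neighborhood, for every order and length of elimination.

\end{document}
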